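# Nothing Ventured, Nothing Gained: Optimal Last-Iterate Rates for Reinforcement Learning without Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learner has a last-iterate guarantee if the policy it actually follows is nearly optimal at every late timestep. Without resets, the known high-probability rates assume that every policy reaches every state in bounded time, so that exploration takes care of itself. We determine the rates when it does not. In Markov decision processes (MDPs) with $S$ states and bounded diameter, the best high-probability rate is $t^{-1/(S+1)}$ up to logarithms, although the time-averaged gap can decay like $t^{-1/2}$. In $p$-th moment, the best exponent is exactly $1/(2+p(1-(1-1/p)^{S-1}))$. In a fixed communicating MDP where maximal reward cannot be had forever, a consistent agent can converge almost surely at rate $\varepsilon_t$ if and only if $\sum_t\varepsilon_t^D=\infty$, where $D$ is an integer that we call the depth. For zero-sum Markov games of bounded diameter, we give an uncoupled algorithm with rate $\tilde O(t^{-1/(2S+5)})$, and we show that no algorithm beats $t^{-1/(2S)}$.

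## I. Introduction

An agent that is deployed while it learns is judged by what it does at each moment. A bound on its average performance allows it to behave terribly now and then, forever. A last-iterate guarantee forbids this: the policy in force at time $t$ must be within $F(t)$ of optimal.

In bandits and episodic problems, $F(t)$ can be about $t^{-1/2}$ [1]. Without resets, polynomial rates are known even for zero-sum Markov games [2], [3], [4]. These rest on a strong ergodicity assumption, namely that *every* policy reaches every state in bounded expected time. Cai et al. [3] removed the assumption at the price of averaging over time, and they left open the design of a natural convergent algorithm that can explore. We settle the quantitative form of this problem: which last-iterate rates survive when only *some* policy reaches each state quickly?

Roughly, reaching a state may take several bad actions in a row. An agent that is always within $\varepsilon$ of optimal can take each of them only with probability $O(\varepsilon)$, however far it has already come. Yet it must keep visiting that state to know what to do there. It follows that no exponent independent of the number of states $S$ is possible with high probability. More precisely:

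- With high probability, the optimal exponent for MDPs is $1/(S+1)$.
- In $p$-th moment, it is $1/(2+p(1-(1-1/p)^{S-1}))$.
- Almost surely, it is $1/D$, where $D\le S$ is the depth of the particular MDP. One agent attains this in all communicating MDPs at once.
- In zero-sum games, the optimal high-probability exponent lies between $1/(2S+5)$ and $1/(2S)$. We do not close this last gap.

Section II gives notation, and Section III reviews known guarantees. We prove the lower bounds in Section IV and discuss them in Section V. Section VI credits the exploration techniques that we use. Sections VII and VIII present two agents, Tour and Sortie, which match the lower bounds. The Appendix contains the algorithm for two players.

## II. Notation and Definitions

An MDP $M$ has states $\{1,\dots,S\}$ and actions $\mathcal A=\{0,\dots,A-1\}$, with $A\ge2$. Playing the pair $(s,a)$ produces a random reward in $[0,1]$ with mean $r(s,a)$, and a next state with law $P(\cdot|s,a)$. The agent starts in state 1 and is never reset. It knows $S$, $A$ and the discount $\gamma\in(0,1)$. We write $V^\pi$, $V^*$ and $Q^*$ for the usual discounted values.

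Let $\mathcal F_t$ consist of the history up to the state $s_t$, together with the private randomness drawn so far. It determines a stationary *policy in force* $\pi_t$, and given $\mathcal F_t$, the action $a_t$ has law $\pi_t(\cdot|s_t)$. Every history-dependent randomized agent can be written this way.

**Definition 1 (Local and Global Gap).** Let $\Delta(s,a):=V^*(s)-Q^*(s,a)$ and $g(s,\pi):=\sum_a\pi(a|s)\Delta(s,a)$. The local and global gaps are
$$g_t:=g(s_t,\pi_t),\qquad G_t:=\max_s\,\big(V^*(s)-V^{\pi_t}(s)\big).$$

The Bellman equations give
$$g_t\le\max_s g(s,\pi_t)\le G_t\le\frac{\max_s g(s,\pi_t)}{1-\gamma}.\tag{1}$$
Also, $g_t\le V^*(s_t)-\mathbb E[\sum_{j\ge0}\gamma^jr_{t+j}\mid\mathcal F_t]$. Lower bounds on $g_t$ therefore apply to the gap used in PAC theory [5] and in asymptotic optimality [6].

**Definition 2 (Diameter [7]).** The diameter is the maximum over $s,s'$ of the least expected time in which some policy reaches $s'$ from $s$. An MDP is *communicating* if its diameter is finite. $\mathcal M_L$ is the class of MDPs with diameter at most $L$, where $L\ge1$.

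**Definition 3 (Consistent).** An agent is consistent if $g_t\to0$ almost surely in every communicating MDP with the given states and actions.

In a *zero-sum Markov game*, a second player chooses $b_t\in\mathcal A$ from a policy $\pi'_t$ and wants to minimize the reward. The two actions are independent given $\mathcal F_t$. For a function $U$ on states, let $Q[U](s)$ be the matrix with entries $r(s,a,b)+\gamma\sum_{s'}P(s'|s,a,b)U(s')$. The map $U\mapsto\operatorname{val}Q[U]$ is a $\gamma$-contraction, and its fixed point is the value $V^*$ [8]. Put
$$g(s,x,y):=\max_a\big(Q[V^*](s)\,y_s\big)_a-\min_b\big(x_s^\top Q[V^*](s)\big)_b.$$
The gaps are now $g_t:=g(s_t,\pi_t,\pi_t')$ and $G_t:=\max_s(\max_xV^{x,\pi'_t}(s)-\min_yV^{\pi_t,y}(s))$. Inequality (1) holds with an extra factor 2 on the right. The diameter of a game is that of the MDP in which one controller picks both actions.

We use two standard facts. The successive outcomes of each pair may be regarded as an i.i.d. sequence drawn in advance. Changing every mean reward and transition probability of an MDP by at most $\xi$ changes $Q^*$ by at most
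$$2S\xi/(1-\gamma)^2.\tag{2}$$

## III. Review of Last-Iterate Guarantees

Convergence without a rate is well understood. Singh et al. [9] obtain it in finite MDPs from policies that are greedy in the limit with infinite exploration. In the class of all computable environments, deterministic agents cannot achieve it [6], but a randomized agent can [10].

Liu et al. [1] introduce the uniform last-iterate guarantee, which bounds the gap at all times simultaneously with high probability. They attain $\tilde O(t^{-1/2})$ in bandits and episodic MDPs. Their gap is measured from the initial state, so a state that is rarely reached barely counts.

For zero-sum Markov games without resets, Wei et al. [2] give a polynomial rate when all policies have bounded hitting times. Under the same assumption, Cai et al. [3] bound $G_t$ by roughly $t^{-1/9}$ with less coordination, and Zhang [4] obtains $\tilde O(t^{-1/4})$. Chen et al. [11] need only one irreducible and aperiodic pair of policies, but their bound holds in expectation and includes a smoothing bias.

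With no assumption on the dynamics, the known rates concern averages. Cai et al. [3] show that $\frac1t\sum_{u\le t}g_u$ decays like $t^{-1/10}$ in games, which they call path convergence. In MDPs, regret bounds give $\tilde O(t^{-1/2})$ for this average [12].

The closest lower bound is that of Fiegel et al. [13], for uncoupled learners in matrix games. They study convergence in $p$-th moment, and they observe that a last-iterate guarantee limits the information a learner can collect. We use that observation in Theorems 2 and 3. In our setting, the obstacle is present even with a single player, and it compounds across states. We know of no earlier result giving the optimal exponent under a bound on the diameter alone.

## IV. Nothing Ventured, Nothing Gained

We first measure how long it takes to get around an MDP while rarely taking a suboptimal action.

**Definition 4 (Rule, Depth).** Let $P$ be communicating, and let $B(s)\subseteq\mathcal A$ be nonempty sets. A *$B$-rule* is a pair $f=(f_0,f_1)$ of deterministic stationary policies with $f_0(s)\in B(s)$ for all $s$. At *level* $\varepsilon\in(0,1)$, it plays $f_1(s)$ with probability $\varepsilon$ and $f_0(s)$ otherwise.

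For a state–action pair $z$, let $h^{f,z}_\varepsilon(s)$ be the expected number of steps, starting from $s$, up to and including the first play of $z$. The *depth* $D(P,B)$ is the least integer $D\ge0$ such that every $z$ has a $B$-rule with
$$\max_sh^{f,z}_\varepsilon(s)=O(\varepsilon^{-D})\quad\text{as }\varepsilon\to0.$$
The depth of an MDP is $D(M):=D(P,\mathcal A^*)$, where $\mathcal A^*(s)$ is the set of optimal actions at $s$.

The depth is 0 exactly when every action is optimal. It is at most 1 in a bandit, and more generally whenever every policy is irreducible.

**Lemma 1 (Depth).** $D(P,B)\le S$, and $D(P,B)$ depends on $P$ only through its support. If $h^{f,z}_\varepsilon$ is finite at every state for one $\varepsilon$, then it is a rational function of $\varepsilon$ with no pole in $(0,1)$.

*Proof.* Let $f_1$ follow shortest paths to $z$. From any state, the rule then plays $z$ within $S$ steps with probability at least a constant times $\varepsilon^S$. So $D\le S$.

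Under a rule, the state is a Markov chain, which we regard as absorbed when $z$ is played. Whether absorption is certain depends only on the support of $P$. If it is certain, the expected absorption time is a ratio of two polynomials with nonnegative coefficients in the chain's transition probabilities [14, Ch. 6, §3]. Those probabilities are affine in $\varepsilon$, which gives rationality. For two kernels with the same support, they agree up to a factor independent of $\varepsilon$, and hence so do the ratios. ∎

Our first result needs the following assumption, which is the finite-state form of one in [15].

**Assumption 1 (No Heaven).** $V^*(s)<1/(1-\gamma)$ for every state $s$.

**Theorem 1 (Almost-Sure Limit).** Let $M$ be communicating, satisfy Assumption 1, and have depth $D\ge1$. Let $\varepsilon_t>0$ be nonincreasing, with $\sum_t\varepsilon_t^D<\infty$. Then every consistent agent satisfies
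$$\limsup_{t\to\infty}g_t/\varepsilon_t=\infty\quad\text{almost surely in }M.$$

The other two results concern guarantees that hold uniformly over a class. For $p\in[1,\infty]$, define
$$d_p:=\sum_{j=0}^{S-2}(1-1/p)^j,$$
with $0^0=1$. Thus $d_p=p(1-(1-1/p)^{S-1})$ for finite $p$, and $d_\infty=S-1$.

**Theorem 2 (Moment Limit).** Let $1\le p<\infty$ and $L\ge2S$. Suppose that an agent satisfies $(\mathbb E\,G_t^p)^{1/p}\le F(t)$ for all $t$ and all $M\in\mathcal M_L$. Then
$$\limsup_{t\to\infty}\ t^{1/(2+d_p)}F(t)>0.$$

**Theorem 3 (High-Probability Limit).** Let $L\ge2S$, and let $m\in\{1,2\}$ be the number of players. Suppose that an algorithm, which may control all players, satisfies
$$\mathrm P\big(g_t\le F(t)\text{ for all }t\big)\ge2/3$$
in every MDP ($m=1$) or game ($m=2$) of diameter at most $L$. Then
$$\limsup_{t\to\infty}\ t^{1/(2+m(S-1))}F(t)>0.$$

Theorem 1 rests on a version of the Try Everything Lemma of Cohen et al. [15]. Their proof hides maximal reward behind the $n$-th attempt at an action. An MDP with $S$ states cannot count that many attempts, so we use an environment in which the first $n$ attempts were merely unlucky.

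**Lemma 2 (Try Everything, Finite-State Version).** In a communicating MDP satisfying Assumption 1, a consistent agent almost surely plays every pair infinitely often.

*Proof.* Fix $(s,a)$. Let $E_n$ be the event that $s$ is visited infinitely often and $(s,a)$ is played at most $n$ times. Define $M'$ from $M$ by independently replacing each outcome of $(s,a)$, with probability $1-\beta$, by reward 1 and a return to $s$. For $\beta>0$, $M'$ is communicating.

The optimal value of $s$ in $M'$ is at least $(1-\beta)/(1-\gamma(1-\beta))$. By Assumption 1, we may fix $\beta>0$ so that this exceeds $V^*(s)$. A stationary policy that avoids $(s,a)$ has the same value in both MDPs. Hence $a$ is the only optimal action at $s$ in $M'$.

By consistency, $\pi_t(a|s)\to1$ along the visits to $s$ in $M'$. The conditional Borel–Cantelli lemma gives $\mathrm P_{M'}(E_n)=0$.

Now run the agent in both MDPs with the same randomness. With probability $\beta^n$, independently of the run in $M$, none of the first $n$ outcomes is replaced. If this happens and $E_n$ holds in $M$, the two runs coincide. So $\beta^n\mathrm P_M(E_n)\le\mathrm P_{M'}(E_n)=0$.

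Almost surely, then, every action is played infinitely often at every state that is visited infinitely often. The set of such states is therefore closed under all transitions, so it contains every state. ∎

To prove Theorem 1, we use the optimal travel time to the hardest pair as a potential. An agent whose gap is $O(\varepsilon_t)$ can only cover a fraction $O(\varepsilon_t^D)$ of the journey per step, in expectation.

*Proof of Theorem 1.* Choose a pair $z$ for which no $\mathcal A^*$-rule has $\max_s h^{f,z}_\varepsilon(s)=O(\varepsilon^{-(D-1)})$.

For fixed $\varepsilon$, minimizing the time to play $z$ is a stochastic shortest path problem with unit costs and finite action sets $\mathcal A^*(s)\times\mathcal A$. Some rule terminates from every state. So one rule is optimal from all states, and its value $h_\varepsilon$ satisfies the Bellman equation [16].

Any action distribution $\nu$ that gives suboptimal actions probability at most $\varepsilon$ can be written as $(1-\varepsilon)\nu_0+\varepsilon\nu_1$, with $\nu_0$ supported on $\mathcal A^*(s)$. For such $\nu$, therefore,
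$$h_\varepsilon(s)\le1+\sum_{a:(s,a)\ne z}\nu(a)\sum_{s'}P(s'|s,a)h_\varepsilon(s').\tag{3}$$

Finitely many rational functions have a fixed order near 0. So on some interval $(0,\bar\varepsilon]$ with $\bar\varepsilon<1$, one rule is always optimal, and one state $s^\circ$ always maximizes $h_\varepsilon$. Put
$$H(\varepsilon):=h_\varepsilon(s^\circ),\qquad\varphi_\varepsilon:=h_\varepsilon/H(\varepsilon).$$
By rationality and the choice of $z$, we have $1/H(\varepsilon)=O(\varepsilon^D)$. Each $\varphi_\varepsilon(s)$ is a rational function with values in $[0,1]$, so it is $\Lambda$-Lipschitz in $\varepsilon$ for some $\Lambda$.

Fix $K>0$. Let $\eta_t:=K\varepsilon_t/\Delta_{\min}$, where $\Delta_{\min}$ is the least positive value of $\Delta$. Call the agent *timid* at time $t$ if $\pi_t(\cdot|s_t)$ gives suboptimal actions probability at most $\eta_t$. It is timid whenever $g_t\le K\varepsilon_t$.

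Take $n$ with $\eta_n\le\bar\varepsilon$. Let $\sigma\ge n$ be the next visit to $s^\circ$, and let $\tau\ge\sigma$ be the next play of $z$. Both are almost surely finite by Lemma 2. For $t\ge\sigma$, define
$$X_t:=\varphi_{\eta_t}(s_t)\,\mathbf 1[t\le\tau].$$
Then $X_\sigma=1$ and $X_{\tau+1}=0$. If $\sigma\le t\le\tau$ and the agent is timid at $t$, then (3) gives
$$\mathbb E[X_{t+1}|\mathcal F_t]\ge X_t-1/H(\eta_t)-\Lambda(\eta_t-\eta_{t+1}).$$

Stop at time $\tau+1$, or at the first non-timid time from $\sigma$ on if that is earlier. Since $X_t\in[0,1]$, optional stopping yields
$$\mathrm P(\text{timid at all }t\ge n)\le\sum_{t\ge n}\frac1{H(\eta_t)}+\Lambda\eta_n.$$
The left side is nondecreasing in $n$, and the right side tends to 0. So the left side is always 0, and $g_t>K\varepsilon_t$ infinitely often almost surely. Let $K$ run through the positive integers. ∎

The other two theorems use one family of environments.

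**Definition 5 (Corridor).** Fix $\theta\in(0,1/4]$ and $\rho\in[0,1/(2S)]$. The corridors $M_+$ and $M_-$ have Bernoulli rewards and the following dynamics.

- At a state $s<S$, the mean reward is $\frac12-\frac14\mathbf 1[a\ne0]+\frac14\mathbf 1[b\ne0]$. The last term is absent when $m=1$. The state *advances* to $s+1$ if every player picks a nonzero action, and otherwise it returns to 1.
- At state $S$, the next state is 1. In $M_+$, the mean reward is $\frac12$ if $a=0$ and $\frac12-\theta$ otherwise. In $M_-$, these means are exchanged.
- Independently with probability $\rho$, each transition *leaks*: it goes to a uniformly random state instead.

Any state can be reached in $S$ steps if no leak occurs, which has probability at least $1/2$. So the diameter is at most $2S$.

The one-step value of every state is $\frac12$, so $V^*$ is constant. At $s<S$, the local gap is thus one quarter of the sum of the players' probabilities of a nonzero action. At $S$, it is $\theta$ times the probability of an inferior action.

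**Example 1.** With $m=1$ and $\rho=0$, playing an inferior action at state $S$ takes $S$ suboptimal actions in a row. The corridor therefore has depth $S$. By Theorem 1, no consistent agent has $g_t=O(t^{-\alpha})$ there for any $\alpha>1/S$, even with a random constant.

**Lemma 3 (Two Corridors).** Let $N_T$ be the expected number of visits to $S$ before time $T$ in $M_+$. The laws on $\mathcal F_T$ under $M_+$ and $M_-$ differ by at most $\theta\sqrt{3N_T}$ in total variation.

*Proof.* The two environments differ only in the rewards at $S$. The KL-divergence between Bernoulli laws with means $\frac12$ and $\frac12-\theta$ is at most $6\theta^2$ in either direction. By the chain rule, the total divergence is at most $6\theta^2N_T$. Apply Pinsker's inequality. ∎

*Proof of Theorem 2.* Let $\alpha=1/(2+d_p)$, and suppose that $F(t)=o(t^{-\alpha})$. Use the one-player corridors with $\rho=0$.

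By (1), the probability of advancing at time $t$ is at most $4G_t$. For $j<S$, Hölder's inequality gives
$$\mathrm P(s_{t+1}=j+1)\le\mathbb E\big[\mathbf 1[s_t=j]\,4G_t\big]\le4F(t)\,\mathrm P(s_t=j)^{1-1/p}.$$
Applying this $S-1$ times shows that $\mathrm P(s_t=S)=O(t^{-\alpha d_p})$, uniformly in $\theta$. Since $1-\alpha d_p=2\alpha$, there is a $K$, independent of $\theta$ and $T$, with $N_T\le KT^{2\alpha}$.

For large $T$, take $\theta=T^{-\alpha}/\sqrt{12K}$. The total variation in Lemma 3 is at most $1/2$. Hence
$$2F(T)\ge\mathbb E_+G_T+\mathbb E_-G_T\ge\theta\big(\mathbb E_+[1-\pi_T(0|S)]+\mathbb E_-[\pi_T(0|S)]\big)\ge\theta/2.$$
This contradicts $F(T)=o(T^{-\alpha})$. ∎

Theorem 3 concerns the local gap, so the agent must actually be at the far end to be penalized. A rare leak puts it there without teaching it much beforehand.

*Proof of Theorem 3.* Let $d=m(S-1)$ and $\alpha=1/(2+d)$, and suppose that $F(t)=o(t^{-\alpha})$.

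At states $s<S$, the local gap is the same function of the policies in every corridor. Modify the algorithm so that, if it is about to violate $g_t\le F(t)$ at such a state, all players use action 0 from then on. This does not alter any run on which the guarantee held. So the guarantee still holds in every corridor, and the probability of advancing at time $t$ is now always at most $(4F(t))^m$.

For large $T$, take $\rho=3S/T$. To be at $S$ at a time $t>S$ requires either a leak in the last $S-1$ steps or $S-1$ consecutive advances. Thus
$$\mathrm P(s_t=S)\le S\rho+O(t^{-\alpha d}).$$
It follows that $N_{2T}\le KT^{2\alpha}$, with $K$ independent of $\theta$ and $T$. Take $\theta=T^{-\alpha}/\sqrt{300K}$. By Lemma 3, the total variation on $\mathcal F_{2T}$ is at most $1/10$.

Let $\tau$ be the first visit to $S$ after time $T$. Because of the leaks, $\mathrm P_+(\tau\le2T)\ge1-e^{-3}>0.95$. Split the event $\{\tau\le2T\}$ into $E_+$, where $\pi_\tau(0|S)\ge\frac12$, and the remainder $E_-$.

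On $E_-$ in $M_+$, and on $E_+$ in $M_-$, we have $g_\tau\ge\theta/2$. For large $T$, this exceeds $F(\tau)$. So $\mathrm P_+(E_-)\le1/3$ and $\mathrm P_-(E_+)\le1/3$, which gives
$$0.95<\mathrm P_+(E_-)+\mathrm P_+(E_+)\le\tfrac13+\tfrac13+\tfrac1{10}.$$
This is a contradiction. ∎

## V. Discussion

One might try to avoid these bounds by deciding, with tiny probability, to walk the whole corridor. But once the walk has begun, the policy in force is a bad one. A guarantee at all times rules this out. A moment guarantee permits partial commitment, because the later steps of the walk occur only on a rare event.

**Example 2.** Let $S=4$, and suppose the gap is to be of order $\varepsilon$. Under a guarantee at all times, the three advances have probabilities of order at most $\varepsilon,\varepsilon,\varepsilon$, and the best exponent is $1/5$. In second moment, they can be $\varepsilon,\varepsilon^{1/2},\varepsilon^{1/4}$, and the best exponent is $4/15$. In expectation, they can be $\varepsilon,1,1$, and it is $1/3$.

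Theorem 3 shows that the restrictions in earlier work cannot simply be lifted. The high-probability rate $t^{-1/4}$ is impossible in games of bounded diameter once $S\ge3$. The time average in the $t^{-1/10}$ path convergence of [3] cannot be removed once $S\ge6$. Qualitative ergodicity does not help either, since every transition probability in a leaking corridor is positive.

The lower bounds hold for infinitely many $t$, and not necessarily for all $t$. An agent that cares about only one deadline can explore recklessly until that deadline arrives.

## VI. Approaches to Exploration

Several ingredients of our constructions have earlier sources.

- **Dithering.** Corridors are the classical hard case for random and $\varepsilon$-greedy exploration [17], [18]. Those results concern particular algorithms. Theorems 1–3 concern all algorithms.
- **Extended exploration.** An agent can commit to an exploratory course for a random duration [19]. It can also re-toss a coin at each step of an expedition [10]. Sortie does the latter, with probabilities chosen to make our use of Hölder's inequality tight.
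- **Elimination.** Sortie discards actions that appear suboptimal, as in [20] and [1].
- **Annealing.** Hajek [21] characterizes successful cooling schedules by the divergence of a series that involves a depth. Theorems 1 and 4 have the same form, for a process that is controlled and unknown.
- **Learning in the background.** Our two-player algorithm uses linearity to recover payoffs against a policy other than the one being played. This device is used in the average-to-last-iterate reduction of [22].

## VII. Tour

### A. Agent definition

Tour takes a nonincreasing sequence $u_t\in(0,\frac12]$ with $u_t\to0$ and $\sum_tu_t=\infty$. It divides time into *tours*. A tour ends once every pair has been played during it.

During the first tour, $B(s)=\mathcal A$. After $n$ tours, the agent builds an empirical MDP from the first $n$ outcomes of each pair. It computes the optimal action values $\hat Q_n$ of that MDP, and for the next tour it sets
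$$B(s):=\{a:\hat Q_n(s,a)\ge\max_{a'}\hat Q_n(s,a')-n^{-1/4}\}.$$

Let $E$ be the set of transitions $(s,a,s')$ observed so far. If $E$ is not the support of a communicating kernel, Tour acts uniformly at random. Otherwise, by Lemma 1, $E$ and $B$ determine a depth. Let $\hat D$ be the larger of that depth and 1, and let $z$ be the first pair not yet played in this tour.

Tour selects, as a fixed function of $(E,B,z)$, a $B$-rule $f$ with $\max_sh^{f,z}_\varepsilon(s)=O(\varepsilon^{-\hat D})$ for kernels with support $E$. At time $t$, it follows $f$ at level $u_t^{1/\hat D}$.

### B. The almost-sure rate

**Theorem 4 (Tour's Rate).** Tour is consistent. In every communicating MDP of depth $D\ge1$, almost surely,
$$G_t\le u_t^{1/D}/(1-\gamma)^2\quad\text{for all large }t.$$

With $u_t=1/(t+1)$, one agent attains $O(t^{-1/D(M)})$ in every such $M$. Taking $u_t=\min\{\frac12,\varepsilon_t^D\}$ and combining with Theorem 1 gives an exact criterion.

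**Corollary 1.** Let $M$ be as in Theorem 1, and let $\varepsilon_t>0$ be nonincreasing with limit 0. Some consistent agent has $G_t=O(\varepsilon_t)$ almost surely in $M$ if and only if $\sum_t\varepsilon_t^{D(M)}=\infty$. The same holds for $g_t$.

### C. Proof of Tour's rate

The main point is that every tour ends, even when $B$ and $E$ are wrong.

*Proof of Theorem 4.* If a tour never ends, then $(E,B,z)$ is constant from some time $t_0$ on. There are countably many choices of $(t_0,E,B,z)$, so we may fix one and show that it has probability 0.

If the agent acts uniformly from $t_0$ on, it almost surely plays every pair, and the tour ends. Otherwise it follows a fixed rule $f$ at levels $\eta_t=u_t^{1/\hat D}$, sees only transitions in $E$, and never plays $z$.

Let $P^E$ be the true kernel, restricted to $E$ and renormalized. Since $P\le P^E$ on $E$, the probability of every such path is at most its probability under $P^E$. It therefore suffices to show that following $f$ under $P^E$ almost surely leads to a play of $z$.

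Under $P^E$, let $\tau$ be the first play of $z$ from $t_0$ on, and put
$$Y_t:=\eta_t^{\hat D}\,h^{f,z}_{\eta_t}(s_t)\,\mathbf 1[t\le\tau].$$
By Lemma 1, $\varepsilon^{\hat D}h^{f,z}_\varepsilon$ is a bounded rational function on $(0,2^{-1/S}]$. So it is $\Lambda$-Lipschitz there for some $\Lambda$. The one-step equation for the hitting time gives
$$\mathbb E\,Y_{t+1}\le\mathbb E\,Y_t-u_t\mathrm P(\tau\ge t)+\Lambda(\eta_t-\eta_{t+1}).$$
Summing, and using $Y_t\ge0$, we find that $\sum_tu_t\mathrm P(\tau\ge t)<\infty$. Since $\sum_tu_t=\infty$, it follows that $\mathrm P(\tau=\infty)=0$.

Thus there are infinitely many tours, and $E$ eventually equals the true support. By Hoeffding's inequality, Borel–Cantelli and (2), we have $\|\hat Q_n-Q^*\|_\infty=o(n^{-1/4})$ almost surely. So eventually $B=\mathcal A^*$, including any ties.

If $D\ge1$, then from that time on $\hat D=D$, and $\pi_t$ gives suboptimal actions probability at most $u_t^{1/D}$ at every state. Now (1) gives the bound. If $D=0$, every gap is zero. ∎

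## VIII. Sortie

Tour's guarantee begins at a random time that depends on the MDP. Sortie's guarantee is uniform over $\mathcal M_L$, although Sortie does not know $L$.

### A. Agent definition

Sortie takes $p\in[1,\infty]$ and $\delta\in(0,\frac13]$. It runs in phases $k=1,2,\dots$. In phase $k$, put
$$\varepsilon:=2^{-k},\qquad\lambda:=k^2+\ln(1/\delta),\qquad q_j:=\tfrac12\,\varepsilon^{(1-1/p)^{j-1}}\quad(1\le j<S).$$

The phase inherits an *incumbent* policy $\bar x$, which is arbitrary in phase 1. It starts afresh with active sets $B_0(s)=\mathcal A$, and it runs rounds $i=0,\dots,k$. The base policy of round $i$ is
$$x_i(\cdot|s):=(1-2^i\varepsilon)\,\bar x(\cdot|s)+2^i\varepsilon\,\mathrm{Unif}(B_i(s)).$$

A round consists of $\lceil k^2\lambda\,\varepsilon^{-(2+d_p)}\rceil$ blocks of $S$ steps. At the start of each block, a *sortie* is alive. If it is still alive at step $j<S$ of the block, the policy in force is
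$$(1-q_j)\,x_i+q_j\,\mathrm{Unif}(\mathcal A).$$
The agent implements this mixture by tossing a coin, and the sortie stays alive only if the coin selects the uniform part. At all other steps, the policy in force is $x_i$.

At the end of the round, Sortie takes the round's first $\ell_i:=\lceil k\lambda4^i\rceil$ outcomes of each active pair. It computes the optimal action values $\hat Q$ of the empirical MDP restricted to active actions, and sets
$$B_{i+1}(s):=\Big\{a\in B_i(s):\hat Q(s,a)\ge\max_{a'\in B_i(s)}\hat Q(s,a')-2^{-i}\Big\}.$$
If there were too few outcomes, it sets $B_{i+1}=B_i$. The next incumbent is any policy supported on $B_{k+1}$.

### B. The minimax rates

From here on, $c$, $C$, $k_0$ and the constants in $O(\cdot)$ depend only on $S,A,\gamma,L,p$. We do not try to make them small. Write
$$R(t):=\ln^5(2t)\ln(1/\delta)/t.$$

**Theorem 5 (Sortie's Rate).** Let $M\in\mathcal M_L$. If $p<\infty$, then
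$$(\mathbb E\,G_t^p)^{1/p}\le C\,R(t)^{1/(2+d_p)}\quad\text{for all }t.$$
If $p=\infty$, then with probability at least $1-\delta$,
$$G_t\le C\,R(t)^{1/(S+1)}\quad\text{for all }t.$$

For $L\ge2S$, these exponents match Theorems 2 and 3.

**Theorem 6 (Two Players).** There is an algorithm for zero-sum Markov games in which each player observes only the states, the rewards and its own actions, and the players share a clock but no randomness. In every game of diameter at most $L$, with probability at least $1-\delta$,
$$G_t\le C\,R(t)^{1/(2S+5)}\quad\text{for all }t.$$

The algorithm and its proof are in the Appendix.

### C. Proof of Sortie's rate

A bounded diameter provides short paths with no very unlikely step.

**Lemma 4 (Short Paths).** If the diameter is at most $L$, then any state can be reached from any other along a path of at most $S-1$ transitions, each of which has probability at least $1/(LS)$ under some action.

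*Proof.* Let $U$ be the set reachable from $s$ by such transitions. Under any action, the probability of leaving $U$ in one step is at most $(S-1)/(LS)<1/L$. A state outside $U$ would thus take expected time more than $L$ to reach from $s$. So $U$ contains every state, and we take a shortest path. ∎

**Lemma 5 (Sampling).** Suppose that a pair is played in each of $n$ blocks with conditional probability at least $q$, where $nq\ge2\ell$. Except with probability
$$e^{-\ell/4}+2(S+1)e^{-2\ell\xi^2},$$
it is played at least $\ell$ times, and its first $\ell$ outcomes estimate its mean reward and each transition probability to within $\xi$.

*Proof.* The number of plays stochastically dominates a binomial variable with mean at least $2\ell$. Chernoff's bound gives the first term. Hoeffding's inequality, applied to the outcomes drawn in advance, gives the second. ∎

In round $i$, the active actions will have gaps of order $2^{-i}$. Sortie can therefore afford to play them with probability $2^i\varepsilon$, which is enough to halve their gaps.

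*Proof of Theorem 5.* Say that round $i$ *succeeds* if every active pair is played at least $\ell_i$ times, and $\hat Q$ is within $2^{-i-1}$ of the optimal action values of the true MDP restricted to $B_i$. A phase succeeds if all its rounds do.

*Phases usually succeed.* Fix an active pair $(s,a)$ and a block, and take the path to $s$ given by Lemma 4. The sortie follows this path with conditional probability at least
$$\prod_{j<S}\frac{q_j}{ALS}=c\,\varepsilon^{d_p}.$$
On arrival, the policy in force gives weight at least $\frac12$ to $x_i$. So it plays $a$ with probability at least $2^i\varepsilon/(2A)$.

Since $2^i\le1/\varepsilon$, Lemma 5 applies with $nq\ge ck^2\lambda4^i$, which is at least $2\ell_i$ for large $k$. Take $\xi=c\,2^{-i}$, with $c$ small enough that (2) gives the required accuracy. A union bound over pairs and rounds shows that, for $k\ge k_0$,
$$\mathrm P(\text{phase }k\text{ fails})\le Cke^{-ck\lambda}\le e^{-\lambda}=\delta e^{-k^2}.\tag{4}$$
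This holds whatever the incumbent is.

*Success keeps the gap small.* Suppose that $B_i$ contains all optimal actions. Then the restricted MDP has action values $Q^*$. If round $i$ succeeds, $B_{i+1}$ again contains all optimal actions, and each of its members has $\Delta\le2\cdot2^{-i}$.

By induction, in a successful phase, all actions in $B_i$ have $\Delta=O(2^{-i})$. If phases $k-1$ and $k$ both succeed, it follows that $g(s,\bar x)=O(\varepsilon)$ and $g(s,x_i)=O(\varepsilon)$ for all $s$ and $i$. By (1), at step $j$ of a block,
$$G_t\le C\big(\varepsilon+q_j\mathbf 1[\text{the sortie is alive}]\big),\tag{5}$$
where $q_S:=0$.

If $p=\infty$, then $q_j\le\varepsilon$. By (4), with probability at least $1-\delta$, we have $G_t=O(2^{-k})$ throughout every phase $k>k_0$.

If $p<\infty$, the sortie is alive at step $j<S$ with probability $\prod_{l<j}q_l$, and
$$q_j^p\prod_{l<j}q_l\ \le\ \varepsilon^{\,p(1-1/p)^{j-1}}\ \varepsilon^{\,p(1-(1-1/p)^{j-1})}=\varepsilon^p.$$
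Since $G_t\le1/(1-\gamma)$ always, (4) and (5) give
$$\mathbb E\,G_t^p=O\big(\varepsilon^p+e^{-(k-1)^2}\big)=O(\varepsilon^p).$$
In both cases, the phases $k\le k_0$ are covered by enlarging the constant.

*From phases to time.* If $t$ lies in phase $k$, then
$$2^{k-1}\le t\le Ck^3\lambda\,\varepsilon^{-(2+d_p)}.$$
The first inequality gives $k\le\log_2(2t)$. The second then gives $\varepsilon\le C\,R(t)^{1/(2+d_p)}$. ∎

## IX. Conclusion

We have determined the optimal last-iterate exponents for MDPs of bounded diameter, with high probability and in every moment. We have also determined the almost-sure rate of every communicating MDP without a heaven. Ergodicity is not needed for a polynomial rate. Without it, however, the high-probability exponent must shrink like $1/S$ for one player and $1/(2S)$ for two.

The exact exponent for games remains open. So does the question of whether a simple gradient method can approach it, since our two-player algorithm relies on a shared schedule. More broadly, the cost of behaving well at every moment grows with the number of bad steps that exploration requires. In deep environments, it may be better to allow an agent a few announced excursions than to demand that it never be far from optimal.

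## Appendix: Proof of Theorem 6

The players stay close to their incumbents and use small perturbations to run value iteration in the background. We describe the maximizer. The minimizer does the same, treating its estimated payoffs as losses.

**The algorithm.** In phase $k$, let $\varepsilon$ and $\lambda$ be as for Sortie, and let $\bar x$ be the incumbent. Put
$$x^\circ:=(1-\varepsilon)\bar x+\varepsilon\,\mathrm{Unif}(\mathcal A).$$

To *probe* a policy $x$, the player follows $(1-\varepsilon)x^\circ+\varepsilon x$ for $\lceil k^2\lambda\,\varepsilon^{-(2S+3)}\rceil$ blocks of $S$ steps. For each of its own pairs $(s,a)$, it records the vector $\hat\mu(s,a)$ of the mean reward and transition frequencies over the probe's first $\lceil k\lambda\varepsilon^{-4}\rceil$ plays of that pair. If there are too few plays, it records zero.

The phase begins with a probe of $x^\circ$, whose result we call $\hat\mu^\circ$. After each later probe, the player computes
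$$(\tilde r,\tilde P):=\big(\hat\mu-(1-\varepsilon)\hat\mu^\circ\big)/\varepsilon.$$

The player sets $V_0=0$ and runs sweeps $h=0,\dots,\lceil k/(1-\gamma)\rceil$. In sweep $h$, for $j=1,\dots,N:=\varepsilon^{-2}$, it probes the policy
$$x_j(a|s)\propto\exp\Big(\varepsilon\sum_{l<j}w_l(s,a)\Big)$$
and sets $w_j:=\tilde r+\gamma\tilde PV_h$. At the end of the sweep, it sets $V_{h+1}(s)$ to $\frac1N\sum_j\sum_ax_j(a|s)w_j(s,a)$, clipped to $[0,1/(1-\gamma)]$. The next incumbent is the average of the $x_j$ in the last sweep.

**The probes are accurate.** Each player gives every action probability at least $\varepsilon/(2A)$. By Lemma 4, each of a player's own pairs is played in each block with conditional probability at least $c\,\varepsilon^{2S-1}$.

During a probe, the opponent's policy is fixed, so the player faces an MDP. Apply Lemma 5 with $\xi=\varepsilon^2$, and take a union bound over the phase's $O(k4^k)$ probes. For $k\ge k_0$, every estimate of both players is within $\varepsilon^2$ of the truth, except with probability $\delta e^{-k^2}$. Assume from now on that this holds in every phase $k\ge k_0$, which has probability at least $1-\delta$.

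Let $\mu(y)$ be the true vector of rewards and transitions that the maximizer faces against a policy $y$. It is linear in $y$. The first probe estimates $\mu(y^\circ)$. When the opponent probes $y_j$, the maximizer estimates $(1-\varepsilon)\mu(y^\circ)+\varepsilon\mu(y_j)$. Hence $(\tilde r,\tilde P)$ is within $2\varepsilon$ of $\mu(y_j)$ in every coordinate. At every state, therefore,
$$w_j=Q[V_h]\,y_j+O(\varepsilon).\tag{6}$$
The corresponding statement holds for the minimizer, with its own value estimates.

**The sweeps solve the game.** The two players hold different value estimates, so we compare both with a common sequence. Define $U_0=0$ and, state by state,
$$U_{h+1}:=\frac1N\sum_jx_j^\top Q[U_h]\,y_j,$$
using the policies probed in sweep $h$. These values lie in $[0,1/(1-\gamma)]$, so clipping does not increase the error. By (6),
$$\|V_{h+1}-U_{h+1}\|_\infty\le\gamma\|V_h-U_h\|_\infty+O(\varepsilon).$$
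Thus $\|V_h-U_h\|_\infty=O(\varepsilon)$ for all $h$, and likewise for the minimizer. At each state, both players therefore receive $O(\varepsilon)$-accurate payoff vectors for the same matrix $Q[U_h](s)$.

On any bounded sequence of payoffs, multiplicative weights with step size $\varepsilon$ has average regret $O(\varepsilon+(\ln A)/(\varepsilon N))=O(\varepsilon)$ [23]. Writing $\hat x$ and $\hat y$ for the averages over the sweep, we obtain, at every state,
$$\max_a\big(Q[U_h]\hat y\big)_a-O(\varepsilon)\ \le\ U_{h+1}\ \le\ \min_b\big(\hat x^\top Q[U_h]\big)_b+O(\varepsilon).\tag{7}$$

The value of the matrix lies between this minimum and this maximum. Hence $U_{h+1}=\operatorname{val}Q[U_h]+O(\varepsilon)$. By contraction,
$$\|U_h-V^*\|_\infty\le\gamma^h/(1-\gamma)+O(\varepsilon),$$
which is $O(\varepsilon)$ in the last sweep. Applying (7) to that sweep gives $\max_sg(s,\hat x,\hat y)=O(\varepsilon)$ for the new incumbents.

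**The rate.** Throughout the next phase, the policies in force are within $O(\varepsilon)$ of these incumbents. Since $g$ is Lipschitz in the policies, the two-player form of (1) gives $G_t=O(2^{-k})$ in every phase $k>k_0$. Earlier phases are covered by enlarging the constant.

Finally, phase $k$ has $O(k\varepsilon^{-2})$ probes. So if $t$ lies in phase $k$, then
$$2^{k-1}\le t\le Ck^3\lambda\,\varepsilon^{-(2S+5)}.$$
It follows that $\varepsilon\le C\,R(t)^{1/(2S+5)}$. ∎
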